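# When does inertia accelerate the self-adaptive projection algorithm for the split equality problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inertial terms are often added to projection algorithms with self-adaptive (Polyak-type) stepsizes in order to accelerate them. For consistent split equality problems, we show that bounded nonnegative one-step inertia cannot improve the worst-case order of convergence if the relaxation factors stay in a fixed compact subset of $(0,\infty)$. For every $n$ we construct a polyhedral problem on which all such parameter sequences, even those chosen with full knowledge of the problem, leave a normalized residual of order at least $1/\sqrt n$ in the first $n$ iterates. This is the order obtained without inertia. We then show that the obstruction disappears if the stepsize is replaced by its running minimum. With inertial parameters $(k-1)/(k+1)$ and a relaxation factor below $2/3$, the same iteration converges weakly for arbitrary closed convex sets, and its residual has the optimal order $1/k$. No operator norm, line search or summability condition is needed. The threshold $2/3$ cannot be increased.

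**Keywords:** Split equality problem, inertial extrapolation, Polyak stepsize, lower bound, acceleration.

**2020 MSC:** 47J25, 65K05, 90C25, 90C60.

## 1. Introduction

This article concerns the split equality problem (SEP) of Moudafi [19]. Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex.

**Problem 1.1.** Find $x\in C$ and $y\in Q$ for which $Ax=By$.

Couplings of this form occur, for instance, in domain decomposition [1] and in radiation therapy planning [7]. We write
$$z=(x,y),\qquad Z=C\times Q,\qquad Gz=Ax-By,\qquad L=\max\{\|A\|,\|B\|\}.$$
The solution set $\Gamma$ is assumed to be nonempty. All iterations start from $z_0=z_1\in Z\setminus\Gamma$, and $D=\operatorname{dist}(z_1,\Gamma)$.

The classical projection method needs an estimate of $L$. Dong, He and Zhao [10] avoided this by a self-adaptive stepsize related to those of Polyak [22] and López et al. [17]. Dong and Jiang [11] combined that stepsize with inertia.

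**Algorithm 1.2** ([11]).
$$
\begin{cases}
\bar z_k=(\bar x_k,\bar y_k)=z_k+\alpha_k(z_k-z_{k-1}),\qquad r_k=A\bar x_k-B\bar y_k,\\
x_{k+1}=P_C(\bar x_k-\gamma_kA^*r_k),\\
y_{k+1}=P_Q(\bar y_k+\gamma_kB^*r_k),
\end{cases}\tag{1.1}
$$
where
$$
\gamma_k=\sigma_k\pi_k,\qquad \pi_k=\frac{\|r_k\|^2}{\max\{\|A^*r_k\|^2,\|B^*r_k\|^2\}}.\tag{1.2}
$$

They proved weak convergence for $\sigma_k\in[\varepsilon,1-\varepsilon]$ and $0\le\alpha_k\le\alpha<1$, under a summability condition that an on-line choice of $\alpha_k$ enforces. Their evidence for acceleration is numerical. Inertia and self-adaptive stepsizes have since been combined for other split problems; see, e.g., [23].

There is a natural benchmark for acceleration. Without inertia, the best of the first $n$ residuals $\|Gz_k\|$ is $O(LD/\sqrt n)$. With a stepsize computed from $L$, inertia improves this to $O(LD/n)$ [5], an order that is optimal already for linear equations [20]. One therefore expects some rule for $\alpha_k$ to do the same for Algorithm 1.2. Indeed, for unconstrained quadratics, the heavy-ball method with Polyak stepsizes and adaptive momentum is a conjugate gradient method [13].

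Our first result, Theorem 3.2, shows that under constraints no rule with bounded nonnegative values improves the order $1/\sqrt n$. For each $n$, a single problem defeats all admissible sequences $(\alpha_k)$ and $(\sigma_k)$ at once. The result thus covers on-line safeguards, Nesterov's parameters, restarts, alternated inertia and random choices. We know of no earlier lower bound of this kind.

The construction uses the fact that the stepsize (1.2) can shrink and then grow again. This suggests the following change.

**Algorithm 1.3.** Fix $\sigma\in(0,2/3)$, put $\gamma_0=+\infty$, and perform (1.1) with
$$
\alpha_k=\frac{k-1}{k+1},\qquad \gamma_k=\min\{\gamma_{k-1},\sigma\pi_k\},\tag{1.3}
$$
where $\pi_k=+\infty$ if $r_k=0$.

An iteration costs the same as before. Our second result, Theorems 3.4 and 3.5, shows that the iterates converge weakly to a solution and that $\|Gz_k\|=O(1/k)$. For $\sigma=5/12$ the estimate reads
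$$
\|Ax_k-By_k\|\le\frac{3.8\,LD}{k}\qquad(k\ge1).\tag{1.4}
$$
The minimum in (1.3) has to extend over the whole past: by Theorem 3.2, no window of fixed length suffices.

Other methods are known to attain the optimal order without operator norms. They use backtracking [5], local curvature estimates with auxiliary sequences [15, 16], or projections onto intersections of the constraint set with half-spaces [8]. The accelerated Polyak-type method of [3] requires the smoothness constant. The point of our second result is that the iteration (1.1) and the ratio $\pi_k$ already suffice, although they provide no descent inequality. Running minima of Polyak stepsizes were used for stochastic gradient descent in [21].

Section 2 contains the lemmas. Section 3 proves the lower bound and the convergence theorems. Section 4 shows that the threshold $2/3$ is sharp and compares the guarantees.

## 2. Preliminaries

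The iteration (1.1) can be written as $z_{k+1}=P_Z(\bar z_k-\gamma_kG^*r_k)$. If $r_k\ne0$, then $G^*r_k\neq0$, since $r_k$ lies in the range of $G$. In that case
$$
\pi_k\ge L^{-2},\qquad \pi_k\|G^*r_k\|^2\le2\|r_k\|^2.\tag{2.1}
$$

**Lemma 2.1** ([4]). *The projection onto a nonempty closed convex set $\Omega$ is nonexpansive. A point $x^+\in\Omega$ equals $P_\Omega w$ if and only if $\langle w-x^+,x'-x^+\rangle\le0$ for all $x'\in\Omega$.*

If $\Omega$ is the convex hull of a set, it is enough to test the points $x'$ of that set. We next record the standard rate without inertia.

**Lemma 2.2.** *If $\alpha_k=0$ and $\sigma_k\in[\varepsilon,1-\varepsilon]$ in Algorithm 1.2, then*
$$\min_{1\le k\le n}\|Gz_k\|\le\frac{LD}{\sqrt{2\varepsilon(1-\varepsilon)n}}.$$

*Proof.* We may assume that no $r_k$ with $k\le n$ vanishes. For $z^*=P_\Gamma z_1$, Lemma 2.1 and (2.1) give
$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-2\sigma_k(1-\sigma_k)L^{-2}\|Gz_k\|^2.$$
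Sum over $k\le n$. $\square$

The following lemma will replace the descent inequality. For $R,V\in H_3$, put
$$q(R,V)=\|R\|^2-3\langle R,V\rangle+\tfrac32\|V\|^2.$$
This quadratic form is indefinite.

**Lemma 2.3.** *Let $\gamma,\tau>0$, $U\in H_1\times H_2$ and $R\in H_3$, and suppose that $\gamma\|G^*R\|^2\le\tau\|R\|^2$. Then $\Phi=\|U\|^2+\gamma q(R,GU)$ satisfies*

(i) $\displaystyle \Phi\ge\frac{4-3\tau}{4+6\tau}\,\gamma\|R\|^2$;

(ii) $\displaystyle \|U-\gamma G^*R\|^2\le\Phi+\Big(\tau-\frac56\Big)\gamma\|R\|^2$.

*Proof.* Put $V=GU$ and $t=3/(2+3\tau)$. Expanding $\|U-t\gamma G^*R\|^2\ge0$ and $\|V-t\tau R\|^2\ge0$, we get
$$\|U\|^2\ge2t\gamma\langle R,V\rangle-t^2\tau\gamma\|R\|^2,\qquad \|V\|^2\ge2t\tau\langle R,V\rangle-t^2\tau^2\|R\|^2.$$
Insert these into $\Phi$. The inner products cancel because $2t+3t\tau=3$, and (i) follows. For (ii),
$$
\begin{aligned}
\|U-\gamma G^*R\|^2&\le\|U\|^2-2\gamma\langle R,V\rangle+\tau\gamma\|R\|^2\\
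&=\Phi+\big(\tau-\tfrac56\big)\gamma\|R\|^2-\tfrac32\gamma\|V-\tfrac13R\|^2.\qquad\square
\end{aligned}
$$

**Lemma 2.4.** *Let $(S_k)\subset H_3$ and $q_k=q(2S_k-S_{k-1},S_k-S_{k-1})$. Then*
$$\langle 2S_k-S_{k-1},S_{k+1}-S_{k-1}\rangle=q_{k+1}-q_k+\tfrac12\|S_{k+1}-S_{k-1}\|^2.$$

*Proof.* We have $q_k=2\langle S_k,S_{k-1}\rangle-\frac12\|S_k\|^2-\frac12\|S_{k-1}\|^2$. Substitute this and expand. $\square$

## 3. The main results

We begin with the lower bound. Fix a number $K\ge1$ and an integer $M\ge0$, and consider the following assumptions on the parameters of (1.1):

(H1) $0\le\alpha_k\le K$;

(H2) $K^{-1}\min\{\pi_j:\max(1,k-M)\le j\le k\}\le\gamma_k\le K\pi_k$.

We shall also refer to the error bound
$$
\operatorname{dist}(z,\Gamma)\le\mu\|Gz\|\qquad(z\in Z).\tag{3.1}
$$

**Remark 3.1.**

(1) The parameters in the convergence theorem of [11] satisfy (H1) and (H2) with $K=1/\varepsilon$ and $M=0$.

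(2) Nothing is assumed about how the parameters are found. They may depend on $A,B,C,Q$ and on the number of iterations planned.

**Theorem 3.2.** *There is $c=c(K,M)>0$ with the following property. For every $n\ge1$ there are a consistent SEP in dimension $O(n)$, with polyhedral $C$ and $Q$, and a starting point, such that for all parameters satisfying* (H1) *and* (H2)*, every $z$ in the affine hull of $z_1,\dots,z_n$ obeys*
$$
\|Gz\|\ge c\,\frac{LD}{\sqrt n}\qquad\text{and}\qquad\|Gz\|\ge\frac{\|Gz_1\|}{\sqrt2}.
$$
*Moreover, this problem satisfies* (3.1) *with $L\mu=\sqrt n/c$.*

The set $C$ will be the convex hull of boxes $F_1,\dots,F_n$, on which one residual coordinate is constant, and of a distant box $F_*$ of solutions. In some other coordinates the gradient step overshoots, and this pushes the iterate from $F_k$ to $F_{k+1}$. Each move activates a new constraint that blocks the way to $F_*$. To prevent a return to $F_{k-1}$, each push has to be stronger than the preceding one. Two short steps in every period reset this strength, so that all constants are independent of $n$. The resulting loss of acceleration resembles that caused by inexact oracles [9], although every projection here is exact.

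*Proof.* We divide the proof into five steps.

**Step 1. The problem.** Put
$$J=1+2K,\qquad c_1=\frac1{4KJ^2},\qquad \delta=\frac{c_1}{16J},\qquad s=\sqrt\delta,\qquad p=M+4,$$
$$b=\tfrac12\sqrt{c_1\delta^{p+5}},\qquad T=\frac{6J}{\delta^3b},\qquad\Lambda=\frac{2KT^2+1}{b}.$$
None of these numbers depends on $n$.

The *phase* of an integer $j\ge0$ is the number $i\in\{1,\dots,p\}$ with $j\equiv i\pmod p$. For $j$ of phase $i$, let
$$a_j=\delta^{p-i},\qquad h_j=\begin{cases}\delta^{-1},&i=1,\\0,&i\ne1,\end{cases}\qquad \lambda_j=\begin{cases}\delta^{-3},&i=2,\\0,&i\ne2.\end{cases}$$
Let $e_0,\dots,e_n,g_1,\dots,g_n$ be an orthonormal basis of $\mathbb R^{2n+1}$, and set
$$\rho_j=\sqrt{a_j}\,e_j-\sqrt{a_{j-1}}\,e_{j-1}+h_jg_j\qquad(1\le j\le n).$$
Then
$$
\|\rho_j\|^2=a_j+a_{j-1}+h_j^2,\qquad\langle\rho_j,\rho_{j+1}\rangle=-a_j,\qquad\langle\rho_i,\rho_j\rangle=0\quad(|i-j|\ge2).\tag{3.2}
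$$

Let $\mathcal I$ be the set of indices of phase 1 in $\{1,\dots,n\}$. The points of $H_1$ are
$$x=(\zeta,\omega,\eta,u,v,\xi)\in\mathbb R\times\mathbb R^{2n+1}\times\mathbb R\times\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}\times\mathbb R^n,$$
and $Ax=(\zeta,T\omega,T^2\eta)$. Take $H_2=H_1$, $B=A$ and $Q=\{0\}$. Thus $L=T^2$ and $y_k=0$ for all $k$.

For $1\le j\le n$, define $F_j$ by the conditions
$$\zeta=T,\qquad\omega=\rho_j/T,\qquad\eta=\lambda_j/T^3,\qquad\xi\ge0,\qquad\xi_j\ge b,$$
together with, for every $m\in\mathcal I$,
$$
(u_m,v_m)\in\begin{cases}\{(0,0)\},&j<m,\\ \{(2s,0)\},&j=m,\\ [0,s]\times\{\delta\},&j>m.\end{cases}
$$
Define $F_*$ by requiring that $\xi_i\ge\Lambda$ for all $i$ and that all other coordinates vanish. Finally, let
$$C=\operatorname{conv}(F_1\cup\dots\cup F_n\cup F_*).$$
Each box is the sum of a polytope and the same orthant in the variable $\xi$, so $C$ is a polyhedron. Since $A$ vanishes on $F_*$, the problem is consistent. Let $x_1$ be the point of $F_1$ with $\xi=(b,0,\dots,0)$. As $x_0=x_1$, we may take $\alpha_1=0$.

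We prove the following by induction on $k\le n$:

$(\mathrm P_k)$ For each $1\le j\le k$, we have $x_j\in F_j$, and the coordinates $\xi_i$ of $x_j$ vanish for $i>j$. For each $m\in\mathcal I$, the coordinate $u_m$ of $x_j$ is nonincreasing in $j$ for $m\le j\le k$.

Clearly $(\mathrm P_1)$ holds. Assume $(\mathrm P_k)$ with $k<n$, and abbreviate $\alpha=\alpha_k$, $\gamma=\gamma_k$.

**Step 2. The stepsize.** Put $\bar\rho=(1+\alpha)\rho_k-\alpha\rho_{k-1}$ and $\bar\lambda=(1+\alpha)\lambda_k-\alpha\lambda_{k-1}$, where the last terms are absent if $k=1$. Then
$$A\bar x_k=(T,\bar\rho,\bar\lambda/T),\qquad A^*A\bar x_k=T(1,\bar\rho,\bar\lambda,0,0,0).$$
The quantity $\|\rho_j\|^2+\lambda_j^2$ is at most $3\delta^{-2}$ in phase 1, at most $3\delta^{-6}$ in phase 2, and at most $2$ otherwise. Since $T^2\ge3J^2\delta^{-6}$, it follows that
$$\frac1{d_k}\le\pi_k\le\frac2{d_k},\qquad\text{where } d_k=1+\|\bar\rho\|^2+\bar\lambda^2.$$
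We always have $1\le d_k\le4J^2\delta^{-6}$. In addition, $d_k\le4J^2$ in phases $4,\dots,p$, while $\delta^{-2}\le d_k\le4J^2\delta^{-2}$ in phase 1 and $d_k\ge\delta^{-6}$ in phase 2. The same estimates hold at all earlier indices. As $p=M+4$, assumption (H2) yields
$$
\begin{aligned}
c_1\delta^6\le\gamma&\le2K&&\text{in every phase},\\
\gamma&\ge c_1&&\text{in phase }p,\\
c_1\delta^2\le\gamma&\le2K\delta^2&&\text{in phase }1,\\
\gamma&\le2K\delta^6&&\text{in phase }2.
\end{aligned}\tag{3.3}
$$

**Step 3. The projection inequality.** Let
$$w=\bar x_k-\gamma A^*A\bar x_k,\qquad x^+=P_{F_{k+1}}w.$$
This projection is computed coordinatewise. We shall show that
$$
\langle w-x^+,x'-x^+\rangle\le0\tag{3.4}
$$
for all $x'\in F_j$ with $j\ne k+1$, and for all $x'\in F_*$. Lemma 2.1 then gives $x_{k+1}=x^+$. First let $x'\in F_j$ with $j\neq k+1$. We estimate the contribution of each group of coordinates to (3.4).

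*The coordinate $\zeta$.* Its contribution is zero.

*The coordinates $\xi$.* The coordinate $\xi_{k+1}$ equals $0$ at $w$ and $b$ at $x^+$. It contributes $-b(\xi'_{k+1}-b)\le b^2$. Every other $\xi_i$ is projected onto $[0,\infty)$, which contains $\xi_i'$, so its contribution is nonpositive. The coordinates with $i>k+1$ remain zero.

*The coordinates $\omega,\eta$.* With $E_j=\langle\bar\rho,\rho_{k+1}-\rho_j\rangle$, they contribute
$$\gamma E_j+\frac{\langle\bar\rho-\rho_{k+1},\rho_j-\rho_{k+1}\rangle}{T^2}+\Big(\frac{\bar\lambda-\lambda_{k+1}}{T^6}-\frac{\gamma\bar\lambda}{T^2}\Big)(\lambda_j-\lambda_{k+1}).$$
The terms after $\gamma E_j$ sum to at most $36KJ\delta^{-6}T^{-2}\le b^2$. By (3.2),
$$
\begin{aligned}
E_j&\le-a_k\qquad(j\ne k\pm1),\\
E_k&\le-a_k-h_k^2,\\
E_{k-1}&\le-a_k+Ja_{k-1}+\alpha(a_{k-2}+h_{k-1}^2)\qquad(k\ge2).
\end{aligned}\tag{3.5}
$$

*The coordinates $u_m,v_m$.* There are four possibilities.

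- If $k<m-1$, both coordinates vanish at $w$ and at $x^+$, and the contribution is zero.
- If $k=m-1$, the pair equals $(0,0)$ at $w$ and $(2s,0)$ at $x^+$. The contribution is at most $4\delta$.
- If $k=m$, the pair equals $(2s(1+\alpha),0)$ at $w$ and $(s,\delta)$ at $x^+$. The contribution is
$$(1+2\alpha)s(u_m'-s)-\delta(v_m'-\delta).$$
This is at most $-\delta+\delta^2$ for $j<k$, at most $J\delta+\delta^2$ for $j=k$, and at most $0$ for $j>k$.
- If $k>m$, then $(\mathrm P_k)$ and $\alpha\ge0$ give $u_m(w)\le u_m(x_k)\le s$. Hence $u_m(x^+)=\max\{u_m(w),0\}\le u_m(x_k)$. Since $u'_m\ge0$, the contribution of $u_m$ is nonpositive. The contribution of $v_m$ is $-\alpha\delta^2$ if $k=m+1$ and $j\le m$, and is zero otherwise.

In particular, $x^+$ has the properties of $\xi$ and $u$ required in $(\mathrm P_{k+1})$.

Let $W_j$ be the sum of $\gamma E_j$ and all contributions of $u$ and $v$. The left side of (3.4) is at most $W_j+2b^2$. By (3.3), $\gamma a_k\ge c_1\delta^{p+5}=4b^2$. It therefore suffices to prove
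$$
W_j\le-\tfrac12\gamma a_k.\tag{3.6}
$$

**Step 4. Proof of (3.6).** We use (3.3) and (3.5) in each case.

*Case 1. The phase of $k$ is one of $3,\dots,p$.* Here $a_{k-1}=\delta a_k$, $a_{k-2}=\delta^2a_k$ and $h_{k-1}=0$. Thus
$$E_j\le-(1-J\delta-K\delta^2)a_k\le-\tfrac34a_k.$$
The contribution of $u$ and $v$ is nonpositive except in phase $p$. In that phase $a_k=1$, and the contribution is at most $4\delta\le c_1/4\le\gamma a_k/4$.

*Case 2. The phase of $k$ is 1.* For $j>k+1$ we have $W_j\le-\gamma a_k$. For $j=k$,
$$W_k\le-\gamma a_k-\gamma\delta^{-2}+J\delta+\delta^2\le-\gamma a_k-c_1+(J+1)\delta\le-\gamma a_k.$$
For $j<k$,
$$W_j\le-\gamma a_k+\gamma(J+K)-\delta+\delta^2\le-\gamma a_k-\delta+\big(2K(J+K)+1\big)\delta^2\le-\gamma a_k.$$

*Case 3. The phase of $k$ is 2.* For $j\ne k-1$ we have $W_j\le-\gamma a_k$. The index $k-1$ belongs to $\mathcal I$, and $a_{k-1}=\delta a_k$. Hence
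$$W_{k-1}\le-\gamma a_k(1-J\delta)+\alpha\big(\gamma(1+\delta^{-2})-\delta^2\big).$$
Since $\gamma(1+\delta^{-2})\le4K\delta^4\le\delta^2$, this gives (3.6).

**Step 5. Conclusion.** Let $x'\in F_*$. Now $\zeta$ contributes $\gamma T^2\le2KT^2$ to (3.4). The computations of Step 3, with $\rho_j,\lambda_j,u',v'$ replaced by zero, bound the remaining contributions. Those of $\omega,\eta$ total at most $\gamma\langle\bar\rho,\rho_{k+1}\rangle+b^2\le b^2$, those of $u,v$ at most $4\delta$, and those of $\xi$ at most $-b(\Lambda-b)$. The sum is at most
$$2KT^2+2b^2+4\delta-b\Lambda\le0.$$
This completes the induction.

Every affine combination $x$ of $x_1,\dots,x_n$ therefore has $\zeta=T$, and so
$$\|Ax\|\ge T\ge\|Ax_1\|/\sqrt2.$$
Every point of every $F_j$ has squared distance at most $T^2+1+n+n\Lambda^2\le2n\Lambda^2$ from $F_*$. In particular, $D\le\Lambda\sqrt{2n}$. With $c=1/(\sqrt2\,T\Lambda)$, we obtain $T\ge cLD/\sqrt n$.

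Finally, a point $x\in C$ is a convex combination in which $F_1,\dots,F_n$ have total weight $\zeta/T$. By convexity of the distance,
$$\operatorname{dist}(x,F_*)\le\frac\zeta T\,\Lambda\sqrt{2n}\le\frac{\sqrt n}{cL}\,\|Ax\|,$$
which is (3.1). $\square$

**Remark 3.3.** The same construction covers three related families of methods.

(1) Since $Q=\{0\}$, the iteration above is also the inertial CQ algorithm for the split feasibility problem $x\in C$, $Ax\in\{0\}$, with the stepsize of [17]. The lower bound holds for it under (H1) and (H2).

(2) The residual $r_k$ and the ratio $\pi_k$ may be evaluated at $z_k+\beta_k(z_k-z_{k-1})$ with any $\beta_k\in[0,\alpha_k]$. The choice $\beta_k=0$ is the projected heavy-ball method. In the proof, $\beta_k$ replaces $\alpha$ in Step 2 and in (3.5), and the remainder bound $b^2$ is unchanged. The last term in Case 3 becomes $\beta_k\gamma(1+\delta^{-2})-\alpha\delta^2\le0$.

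(3) Limiting the growth of the stepsize to a fixed factor $\theta>1$ does not help. The rule $\gamma_k=\min\{\theta\gamma_{k-1},\sigma\pi_k\}$, with $\gamma_0=+\infty$ and $\sigma\in[K^{-1},K]$, gives $\gamma_k=\sigma\min_{j\le k}\theta^{k-j}\pi_j$. Step 2 shows that $\delta^6/(4J^2)\le\pi_j\le2$, and $\delta$ does not depend on $M$. Hence (H2) holds at each stage of the induction once $\theta^M\ge8J^2\delta^{-6}$.

We turn to Algorithm 1.3. For $\sigma\in(0,2/3)$, put
$$c_\sigma=\frac{2+6\sigma}{2-3\sigma},\qquad\kappa=c_\sigma\max\Big\{2\sigma-\frac56,\,0\Big\}.$$

**Theorem 3.4.** *Let $(z_k)$ be generated by Algorithm 1.3. Then $\gamma_k\ge\sigma/L^2$ and*
$$
\|Ax_k-By_k\|\le\sqrt{\frac{c_\sigma}{\gamma_k}}\,\Big(\frac{\gamma_1}{\gamma_k}\Big)^{\kappa/2}\frac Dk\qquad(k\ge1).\tag{3.7}
$$
*If $\sigma\le5/12$, then $\kappa=0$, so that $\|Ax_k-By_k\|\le\sqrt{c_\sigma/\sigma}\,LD/k$. In this case we also have $\|z_k-z^*\|\le\|z_1-z^*\|$ for every $z^*\in\Gamma$.*

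The rescaling by $k$ in the proof was used for unconstrained quadratics by Flammarion and Bach [12]. We compare $z_{k+1}$ with $z_{k-1}$, in the manner of the two-step energy functions for symmetric networks [18].

*Proof.* The bound on $\gamma_k$ follows from (2.1). Fix $z^*\in\Gamma$ and put
$$X_k=k(z_k-z^*),\qquad U_k=X_k-X_{k-1},\qquad S_k=GX_k=k\,Gz_k.$$
By the choice of $\alpha_k$, we have $(k+1)(\bar z_k-z^*)=X_k+U_k$. Hence
$$R_k:=(k+1)r_k=2S_k-S_{k-1},$$
and (1.1) becomes
$$
X_{k+1}=P_{Z_{k+1}}(X_k+U_k-\gamma_kG^*R_k),\qquad Z_{k+1}=(k+1)(Z-z^*).\tag{3.8}
$$
The convex set $Z-z^*$ contains $0$. Therefore $Z_{k+1}$ contains both $X_k$ and $X_{k-1}$.

Define
$$q_k=q(R_k,GU_k),\qquad\Phi_k=\|U_k\|^2+\gamma_kq_k.$$
By (1.3) and (2.1), Lemma 2.3 applies with $\tau=2\sigma$. Part (i) gives
$$
\gamma_k\|R_k\|^2\le c_\sigma\Phi_k,\tag{3.9}
$$
so $\Phi_k\ge0$. Since $X_k\in Z_{k+1}$, nonexpansiveness in (3.8), part (ii) and (3.9) give
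$$
\|U_{k+1}\|^2\le\|U_k-\gamma_kG^*R_k\|^2\le(1+\kappa)\Phi_k.\tag{3.10}
$$
Testing the projection (3.8) with $X_{k-1}$, we obtain
$$\langle U_{k+1}-U_k+\gamma_kG^*R_k,\;U_{k+1}+U_k\rangle\le0.$$
As $G(U_{k+1}+U_k)=S_{k+1}-S_{k-1}$, Lemma 2.4 shows that
$$
\|U_{k+1}\|^2+\gamma_kq_{k+1}\le\Phi_k.\tag{3.11}
$$

Now we use the monotonicity of the stepsizes. The ratio $t=\gamma_{k+1}/\gamma_k$ lies in $(0,1]$, so $\Phi_{k+1}$ is a convex combination of the left sides of (3.11) and (3.10):
$$\Phi_{k+1}=t\big(\|U_{k+1}\|^2+\gamma_kq_{k+1}\big)+(1-t)\|U_{k+1}\|^2\le\big(1+\kappa(1-t)\big)\Phi_k\le t^{-\kappa}\Phi_k.$$
Consequently,
$$
(\gamma_k^\kappa\Phi_k)\ \text{ is nonincreasing}.\tag{3.12}
$$

Since $S_0=0$, we have $q_1=-\frac12\|S_1\|^2$ and $\Phi_1\le\|z_1-z^*\|^2$. By (3.9) and (3.12),
$$\|R_j\|^2\le\frac{c_\sigma}{\gamma_k}\Big(\frac{\gamma_1}{\gamma_k}\Big)^\kappa\|z_1-z^*\|^2\qquad(1\le j\le k).$$
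The identity $S_j=\frac12(R_j+S_{j-1})$ gives $\|S_k\|\le\max_{j\le k}\|R_j\|$. Taking $z^*=P_\Gamma z_1$ proves (3.7).

If $\kappa=0$, then (3.10) and (3.12) give $\|U_j\|\le\|z_1-z^*\|$ for all $j$. The last assertion follows because $z_k-z^*=\frac1k\sum_{j=1}^kU_j$. $\square$

For $\sigma=5/12$ we have $c_\sigma/\sigma=14.4$, which yields (1.4). To prove convergence of the iterates, we subtract the energies belonging to two solutions, as was done for Nesterov's method in [6, 14].

**Theorem 3.5.** *For every $\sigma\in(0,2/3)$, the sequence generated by Algorithm 1.3 converges weakly to a solution of Problem 1.1.*

*Proof.* The stepsizes decrease to a positive limit. By (3.12), the sequence $\Phi_k=\Phi_k(z^*)$ therefore converges for each $z^*\in\Gamma$. By (3.10), $(U_k)$ is bounded, and hence so is $(z_k)$. The set $Z$ is weakly closed and $Gz_k\to0$, so every weak cluster point of $(z_k)$ lies in $\Gamma$.

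Let $z'$ and $z''$ be weak cluster points, and put $\hat z_k=kz_k-(k-1)z_{k-1}$. Then $U_k=\hat z_k-z^*$, whereas $q_k$ does not depend on $z^*$. Thus
$$\Phi_k(z')-\Phi_k(z'')=2\langle\hat z_k,z''-z'\rangle+\|z'\|^2-\|z''\|^2,$$
and $\langle\hat z_k,z''-z'\rangle$ converges. Since $z_k$ is the mean of $\hat z_1,\dots,\hat z_k$, the sequence $\langle z_k,z''-z'\rangle$ converges as well. Its limit equals both $\langle z',z''-z'\rangle$ and $\langle z'',z''-z'\rangle$. Hence $z'=z''$. $\square$

**Corollary 3.6.** *Suppose that* (3.1) *holds. Run Algorithm 1.3 with $\sigma=5/12$, and restart it from the current iterate whenever the residual has been halved, stopping if it vanishes. Then each halving takes at most $7.6\,L\mu$ iterations. Neither $L$ nor $\mu$ needs to be known.*

*Proof.* Within each run, (1.4) and (3.1) give $\|Gz_k\|\le3.8\,L\mu\|Gz_1\|/k$. The iterate with $k=\lceil7.6\,L\mu\rceil$ is reached after $k-1$ iterations. $\square$

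## 4. An example and a comparison

The following example shows that the bound $2/3$ in Algorithm 1.3 cannot be increased.

**Example 4.1.** Let $H_1=H_2=H_3=C=Q=\mathbb R$ and $A=B=1$, and use (1.3) with $\sigma>2/3$. Then $\gamma_k=\sigma$, and $S_k=k(x_k-y_k)$ satisfies
$$S_{k+1}=(1-2\sigma)(2S_k-S_{k-1}),\qquad S_0=0,\quad S_1\ne0.$$
The characteristic polynomial takes the value $4-6\sigma<0$ at $-1$. It therefore has two distinct real roots, one of them less than $-1$. Both roots occur in $S_k$ because $S_0=0\ne S_1$. Hence the residual grows exponentially.

The corresponding value $2\sigma=4/3$ is also the stepsize limit of the Chambolle–Pock method with a known operator norm [2].

Table 1 collects the guarantees. Its second row refers to the problems of Theorem 3.2. The other rows hold for every consistent SEP, with (3.1) assumed in the last column.

*Table 1: Worst-case behavior of the iteration (1.1).*

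| Stepsize | Inertia | Best residual among $z_1,\dots,z_n$ | Iterations to halve the residual |
|---|---|---|---|
| (1.2), $\sigma_k\in[\varepsilon,1-\varepsilon]$ | none | $O(LD/\sqrt n)$ | $O(L^2\mu^2)$ |
| any satisfying (H2) | any in $[0,K]$ | at least $cLD/\sqrt n$ | at least $c^2L^2\mu^2$ |
| (1.3), $\sigma=5/12$ | $(k-1)/(k+1)$ | at most $3.8\,LD/n$ | at most $7.6\,L\mu$ |

Theorem 3.2 concerns the worst-case order. Its problem depends on $n$, and its constant is very small and has not been optimized. It does not contradict the speedups observed on particular problems in [11]. Negative, unbounded and multi-step inertial parameters are not covered, and we do not know whether they can accelerate the iteration with the stepsize (1.2).
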